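# Determination of Minimax Rates of Convergence by Tests of Two Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Le Cam's lower bound, obtained by testing one mixture of distributions against another, identifies the minimax rate in an arbitrary model under an arbitrary metric loss. If any two $\epsilon$-separated subclasses can be told apart with $n$ observations, then $O(n\log H)$ observations suffice for estimation with error $O(\epsilon\log H)$, where $H$ is the local metric entropy. The loss is thus doubly logarithmic in the packing number. For Hellinger and $L_q$ distances, error $O(\epsilon)$ is attained with a power of $\log H$ in the sample size. For Hilbert norms we obtain the optimal constant $1/\sqrt2$. No convexity, homogeneity or bound on likelihood ratios is assumed.

## 1 Introduction

The difficulty of testing two separated hypotheses determines the minimax rate of convergence, up to logarithmic factors. We prove this for independent observations from any dominated model and for any target taking values in a totally bounded metric space.

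Yang and Barron (1999) describe the minimax rate as the largest separation at which hypotheses remain nearly indistinguishable. They compute this separation from metric entropy when the loss is comparable to the Kullback-Leibler (K-L) divergence. Outside that setting entropy need not determine the rate (see Example 1). Their own $L_1$ bounds can differ by a power, they note that functionals call for other arguments, and they point to the absence of general results for inhomogeneous finite-dimensional classes. Their description of the rate, however, makes sense in every estimation problem. Our purpose is to show that it remains correct.

Call $\epsilon_n$ the *critical separation* if it is the smallest $\epsilon$ such that any two priors with supports more than $\epsilon$ apart can be distinguished from $n$ observations. Let $r_n$ be the smallest error that an estimator can guarantee with probability $0.99$. Let $H(\epsilon)$ be three plus the logarithm of the largest size of an $\epsilon$-packing set in a ball of radius $2\epsilon$. Precise definitions are in Section 2. Throughout, $C$ denotes a universal constant, and subscripts indicate any further dependence. The main conclusions can be summarized as follows.

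**Proposition 1:** Suppose $\epsilon_n>0$ and put $L=\log H(\epsilon_n)$. Then $r_n\ge\epsilon_n/2$, and the following converses hold.

1. For every metric, $r_{n'}\le CL\epsilon_n$ whenever $n'\ge CnL$.
2. For Hellinger distance and for $L_q$ distance with $1\le q<\infty$, $r_{n'}\le C_q\epsilon_n$ whenever $n'\ge C_qnL^4$.

Moreover, $L=O(\log n)$ for every metric if the model has finite K-L radius.

The lower bound is due to Le Cam (1973) and is often called the method of two fuzzy hypotheses (Tsybakov (2009)). Its sharpness is usually established one problem at a time, as in Bickel and Ritov (1988), Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Proposition 1 says that a nearly optimal pair of priors always exists.

Earlier general results are of two kinds. For real-valued targets, Donoho and Liu (1991) convert tests into an estimator by binary search; see also Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). For global losses, Le Cam (1973) and Birgé (1983, 1986) run a tournament among the balls of a net. Their bounds are matched by Fano's inequality when the loss is comparable to the K-L divergence. Recent sharp results under such conditions are in Shrotriya and Neykov (2022), Jia, Polyanskiy and Wu (2023) and Prasadan and Neykov (2024).

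If one knows only that separated hypotheses can be tested, a tournament multiplies the sample size by the entropy. In nonparametric problems the entropy is a power of $n$, so the rate is lost. We replace the entropy by its logarithm. We know of no earlier converse to Le Cam's bound that preserves polynomial rates in this generality.

The method is roughly as follows. Suppose the parameter is known to lie in one of $N$ balls, and take a fresh sample. Either the true ball is among the $O(\sqrt N)$ balls of largest posterior probability, or many balls explain the data about equally well. In the second case, $\sqrt N$ balls chosen at random also explain the data. Since separated hypotheses can be tested, the parameter must then be within $\epsilon$ of one of these. Thus one sample takes the square root of the number of balls, at a cost of $\epsilon$ in their radius. About $\log\log N$ rounds finish the job. In a Hilbert space we carry out the random selection at all resolutions at once, and the radius no longer accumulates.

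We do not know whether the logarithmic factors are necessary for i.i.d. sampling. The general bound also holds for sequentially dependent observations, and there we show that it is optimal up to a factor $\log\log H$.

Section 2 contains the main results. Sections 3 and 4 give applications to density estimation and to functionals. Section 5 concerns the logarithmic factor. Two auxiliary lemmas are proved in an appendix.

## 2 Main results

Let $\{p_\theta:\theta\in\Theta\}$ be densities with respect to a $\sigma$-finite measure $\mu$, and let $X_1,X_2,\dots$ be i.i.d. from $p_\theta$. We estimate a target $\psi(\theta)$ in a metric space $(E,d)$, and write $d(\theta,\theta')$ for $d(\psi(\theta),\psi(\theta'))$. Estimators take values in $E$ and may be randomized.

All priors have finite support. For a finitely supported measure $w$, put $p_w(x^n)=\sum_\theta w(\theta)p_\theta(x^n)$. A *block* is a group of $n$ observations, and each use of a block below takes fresh data.

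**Definition 1:** The testing affinity at separation $\epsilon$ is
$$\alpha_n(\epsilon)=\sup\int\min(p_{w_0},p_{w_1})\,d\mu^n .$$
The supremum is over priors $w_0,w_1$ such that $d(\theta,\theta')>\epsilon$ whenever $w_0(\theta)w_1(\theta')>0$, and it is zero if there are none. The critical separation and the minimax error are
$$\epsilon_n=\inf\{\epsilon>0:\alpha_n(\epsilon)\le 1/50\},$$
$$r_n=\inf\Big\{r:\ \sup_\theta P_\theta\{d(\psi(\theta),\hat\psi)>r\}\le 1/100\ \text{ for some }\hat\psi(X_1,\dots,X_n)\Big\}.$$

Since supports are finite, $\alpha_n$ is right continuous. Hence $\alpha_n(\epsilon)\le1/50$ for all $\epsilon\ge\epsilon_n$. This property passes to subclasses of $\Theta$.

**Definition 2:** An $\epsilon$-packing set is a subset of $\Theta$ whose points are more than $\epsilon$ apart. Let $M(\epsilon)$ be the logarithm of the largest size of such a set. Let $M(\epsilon,\epsilon')$ be the same quantity for sets contained in a closed ball of radius $\epsilon'$ centered in $\Theta$. Put $H(\epsilon)=3+M(\epsilon,2\epsilon)$.

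We assume only that $M(\epsilon)<\infty$ for all $\epsilon>0$. Below, $\epsilon$ is always positive. In this generality the entropy does not determine the risk.

**Example 1:** Take densities $f_1,\dots,f_N$ that are bounded above and below and separated by a constant in Hellinger distance. By Fano's inequality, of order $\log N$ observations are needed to identify one. Now replace $f_i$ by $(1-\eta)f_i$ plus an atom of mass $\eta$ at a new point labeled $i$. Squared Hellinger distances change by at most $2\eta$, but $O(1/\eta)$ observations now suffice, however large $N$ is.

### 2.1 Minimax risk under a general distance

#### 2.1.1 Lower bound

**Lemma 1** (Le Cam): $r_n\ge\epsilon_n/2$.

**Proof:** Let $\epsilon<\epsilon_n$, and take $\epsilon$-separated priors with affinity above $1/50$. Given $\hat\psi$, decide for $w_0$ when $\hat\psi$ is within $\epsilon/2$ of its support. The two average error probabilities sum to more than $1/50$, and either error implies $d(\psi(\theta),\hat\psi)>\epsilon/2$. ∎

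#### 2.1.2 Upper bound

**Theorem 1:** Let $\epsilon\ge\epsilon_n$ and $H=H(\epsilon)$. For every integer $m$ with $2\le m\le H$,
$$r_{n'}\le\Big(3\Big\lceil\frac{\log H}{\log m}\Big\rceil+4\Big)\epsilon\qquad\text{whenever } n'\ge Cmn\log H .$$

We use a standard form of the minimax theorem (Le Cam (1986)), proved in the appendix.

**Lemma 2:** Consider a decision problem with finitely many actions and bounded loss, or the estimation of a point of a Euclidean unit ball under squared error. If every prior has Bayes risk at most $b$, then some randomized rule has risk at most $b$ at every $\theta$.

In particular, if $\epsilon\ge\epsilon_n$, any two sets whose points are more than $\epsilon$ apart can be tested on one block with error probability at most $1/50$. A majority vote over $k$ blocks then errs with probability at most
$$2^k50^{-k/2}\le3^{-k}. \tag{1}$$

Estimators can be improved in the same way. Take $k$ independent estimates, each within $r$ of the target with probability at least $0.98$. Select one that is within $2r$ of more than half of them. It is within $3r$ of the target except with probability $3^{-k}$. We call this *majority selection*.

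The next lemma is the main step. Its use of a random subset is in the spirit of the soft covering arguments of Wyner (1975) and Han and Verdú (1993).

**Lemma 3:** Let $\epsilon\ge\epsilon_n$, and let $S_1,\dots,S_N$ be disjoint subsets of $\Theta$ with union $S$.

(a) For each $0<\lambda\le1$, some rule based on one block produces index sets $\Lambda_0,\Lambda_1$ with $|\Lambda_0|\le16/\lambda$ and $|\Lambda_1|\le16\lambda N$, and with the following property. For every $\theta\in S$, with probability at least $3/4$, either $\theta\in S_i$ for some $i\in\Lambda_0$, or $d(\theta,S_i)\le\epsilon$ for some $i\in\Lambda_1$.

(b) Suppose each $\theta\in S$ is within $\epsilon$ of at most $\Delta$ of the sets. Then some rule based on one block lists at most $192\Delta$ sets such that, for every $\theta\in S$, the set containing $\theta$ is listed with probability at least $3/4$.

**Proof:** By Lemma 2, it suffices to obtain these probabilities on average under an arbitrary prior $w$ on $S$. Let $Y$ be the block, $U$ the index of the set containing $\theta$, and $\pi_i(y)=P(U=i\mid Y=y)$. Define
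$$\Lambda_0(y)=\{i:\pi_i(y)>\lambda/16\},$$
so that $|\Lambda_0|\le16/\lambda$. Let $R$ contain each index independently with probability $\lambda$, independently of $(\theta,Y)$. We claim that
$$P\{U\notin\Lambda_0(Y),\ \ d(\theta,S_i)>\epsilon\text{ for all }i\in R\}\le\frac2{50}+\frac18<\frac16. \tag{2}$$

Fix $R$. Let $\nu_0$ be the restriction of $w$ to points farther than $\epsilon$ from every $S_i$, $i\in R$. Let $\nu_1$ be $1/\lambda$ times the restriction of $w$ to $\bigcup_{i\in R}S_i$. Their supports are more than $\epsilon$ apart, so
$$\int\min(p_{\nu_0},p_{\nu_1})\le\frac{\nu_0(\Theta)+\nu_1(\Theta)}{50}.$$
The right side has mean at most $2/50$ over $R$. Next put
$$D(y)=\sum_{i\notin\Lambda_0(y)}\pi_i(y),\qquad V(y)=\frac1\lambda\sum_{i\in R\setminus\Lambda_0(y)}\pi_i(y).$$
Since $p_{\nu_1}\ge Vp_w$, the conditional probability given $R$ of the event in (2) is at most
$$\int\min(p_{\nu_0},Dp_w)\le\int\min(p_{\nu_0},p_{\nu_1})+\int(D-V)_+\,p_w .$$
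For each $y$, the variable $V(y)$ has mean $D(y)$ and variance at most $\lambda^{-1}\sum_{i\notin\Lambda_0}\pi_i^2\le1/16$. Hence $E(D-V)_+=\frac12E|D-V|\le1/8$, which proves (2).

For (a), take $\Lambda_1=R$ if $|R|\le16\lambda N$ and $\Lambda_1=\emptyset$ otherwise. The failure probability is at most $1/6+1/16$.

For (b), take $\lambda=1/(12\Delta)$. The chance that $\theta$ is within $\epsilon$ of some $S_i$ with $i\in R$ is at most $1/12$. So (2) gives $P\{U\notin\Lambda_0\}\le1/4$. ∎

**Proof of Theorem 1:** Take a maximal $\epsilon$-packing set and call its points *centers*. Assign each $\theta$ to a center $c(\theta)$ within distance $\epsilon$. This partitions $\Theta$ into cells.

*First list.* A cell within $\epsilon$ of $\theta$ has its center within $2\epsilon$ of $\theta$. So Lemma 3(b) applies with $\Delta=e^{H-3}$. Apply it on five blocks and take the union. This gives a list of at most $48e^H$ centers, which contains $c(\theta)$ except with probability $4^{-5}<0.001$.

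*Reduction of the list.* Put $t=\lceil m\log H\rceil$ and $T=12t$. For integers $a,b\ge0$ define
$$h_{a,b}=H(1-1/m)^am^{-b},\qquad N_{a,b}=(32T)^me^{h_{a,b}}.$$
Call $(a,b)$ *active* if $h_{a,b}>1$ and *terminal* otherwise. We keep a list $\mathcal L_{a,b}$ of centers for each pair. Say that it *covers* $\theta$ if one of its members is within $(b+1)\epsilon$ of $\theta$. Initially $\mathcal L_{0,0}$ is the first list and the others are empty.

Perform $T$ rounds, each on one block. In a round, for every active pair, apply Lemma 3(a) to the balls of radius $(b+1)\epsilon$ around the members that $\mathcal L_{a,b}$ had at the start of the round. Make the balls disjoint in a fixed order and use $\lambda=N_{a,b}^{-(1-1/m)}$. Add the centers indexed by $\Lambda_0$ to $\mathcal L_{a+1,b}$, and those indexed by $\Lambda_1$ to $\mathcal L_{a,b+1}$. Nothing is ever removed.

As long as $|\mathcal L_{a,b}|\le N_{a,b}$, the numbers of centers added are at most
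$$16N_{a,b}^{1-1/m}=\frac{N_{a+1,b}}{2T}\qquad\text{and}\qquad16N_{a,b}^{1/m}\le\frac{N_{a,b+1}}{2T}.$$
Each list has at most two sources. By induction, $|\mathcal L_{a,b}|\le N_{a,b}$ throughout.

An active pair has $a+b<m\log H$ and $b<\log H/\log m$. Thus nonempty lists have $a+b\le t$ and $b\le b^*=\lceil\log H/\log m\rceil$.

Suppose the first list contains $c(\theta)$. Until a terminal list covers $\theta$, each round increases the largest $a+b$ among covering lists with conditional probability at least $3/4$. After at most $t$ increases, a terminal list covers $\theta$. By Hoeffding's inequality, the chance that this has not happened in $T$ rounds is at most
$$P\{\mathrm{Binomial}(12t,3/4)<t\}\le e^{-10t}<0.001 .$$

*Final selection.* The terminal lists together contain $N^*\le e(t+1)^2(32T)^m$ centers. Since $m\le H$, we have $\log N^*\le Cm\log H$. Put $\rho=(b^*+1)\epsilon$. We finish with a tournament as in Birgé (1983).

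For each pair of these centers more than $2\rho+\epsilon$ apart, test their balls of radius $\rho$ against each other. Use the same $k$ blocks for all tests, where $3^{-k}N^*\le0.001$. Report any center that wins all its tests, or an arbitrary center if there is none.

By (1), a given center within $\rho$ of $\theta$ wins all its tests except with probability $0.001$. In that event the reported center is within $2\rho+\epsilon$ of it, and hence within $3\rho+\epsilon=(3b^*+4)\epsilon$ of $\theta$. The total failure probability is at most $0.003$, and $5+T+k\le Cm\log H$ blocks have been used. ∎

The entropy in Theorem 1 can itself be bounded by the argument of Yang and Barron. Let $R_n=\inf_q\sup_\theta D(p_\theta^n\|q)$ be the minimax redundancy. It bounds the mutual information between $\theta$ and a block under every prior, and $R_n\le nR_1$. We call $R_1$ the K-L radius.

**Lemma 4:** If $\epsilon\ge\epsilon_n$, then $H(\epsilon)\le2R_n+10$.

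**Proof:** Put the uniform prior on an $\epsilon$-packing set of size $N\ge192$. Apply Lemma 3(b) to its points, with $\Delta=1$. The list contains $\theta$ with probability at least $3/4$. If $\theta$ were independent of the data, this probability would be at most $192/N$. The data processing inequality gives $R_n\ge\frac34\log(N/192)-\log2$. Therefore $M(\epsilon)\le2R_n+7$. ∎

**Corollary 1:** Suppose that $R_1<\infty$, or that $M(\epsilon)$ is bounded by a power of $1/\epsilon$ for small $\epsilon$. For $\beta>0$,
$$\epsilon_n=n^{-\beta+o(1)}\quad\text{if and only if}\quad r_n=n^{-\beta+o(1)}.$$
If $\epsilon_n\asymp n^{-\beta}$, then $n^{-\beta}\lesssim r_n\lesssim n^{-\beta}(\log n)^{1+\beta}$ and
$$n^{-2\beta}\lesssim\inf_{\hat\psi}\sup_\theta E_\theta d^2(\psi(\theta),\hat\psi)\lesssim n^{-2\beta}(\log n)^{2+4\beta}.$$

**Proof:** Apply Lemma 1, and Theorem 1 with $m=2$ and $\epsilon=\max(\epsilon_n,n^{-2\beta})$. In either case $\log H(\epsilon)=O(\log n)$. For the upper bound on expected loss, note that $\Theta$ has finite diameter, and use majority selection on $O(\log n)$ subsamples. ∎

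**Corollary 2:** If $\sup_\epsilon H(\epsilon)<\infty$ and $\epsilon_{2n}\gtrsim\epsilon_n$, then $r_n\asymp\epsilon_n$.

This follows at once from Lemma 1 and Theorem 1. It identifies the rate for classes of finite metric dimension without a homogeneity condition.

### 2.2 Minimax rates under Hellinger and $L_2$ loss

Let $E$ be a Hilbert space. The choice $\psi(\theta)=p_\theta$ gives $L_2$ loss, and $\psi(\theta)=\sqrt{p_\theta}$ gives Hellinger loss.

**Theorem 2:** Let $\epsilon\ge\epsilon_n$, $0<\delta<1$ and $K=\min\{M(\delta\epsilon,2\epsilon),R_n\}$. Then
$$r_{n'}\le\Big(\frac1{\sqrt2}+5\delta\Big)\epsilon\qquad\text{whenever }n'\ge C_\delta\,n\log^3(K+3).$$

**Remark:** The constants $1/2$ in Lemma 1 and $1/\sqrt2$ here are both optimal. If the data carry no information, then $\epsilon_n$ is the diameter of $\Theta$. The ratio $r_n/\epsilon_n$ is then $1/2$ for two points, and it tends to $1/\sqrt2$ for the vertices of regular simplices of growing dimension. These are the constants in Jung's theorem on radius and diameter.

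We first treat targets on a sphere. The proof combines three known devices:

- conditioning on data until a further block is uninformative (Montanari (2008), Raghavendra and Tan (2012));
- decomposing a prior by Gaussian observations (Eldan (2020), El Alaoui and Montanari (2022));
- soft covering by a superposition code (Cuff (2013)).

**Lemma 5:** Let $\Psi$ map $\Theta$ to a finite subset of a Euclidean unit sphere, and let $0\le\kappa\le1$ and $0<\delta<1$. Assume that:

(i) two priors have affinity at most $1/2$ on one block whenever $\langle\Psi(\theta),\Psi(\theta')\rangle<\kappa$ for all $\theta,\theta'$ in their respective supports;

(ii) $I(\Psi(\theta);Y)\le K$ for a block $Y$, under every prior.

Then $C\delta^{-6}\log^3((K+3)/\delta)$ blocks suffice for an estimator with $E_\theta\|\hat\Psi-\Psi(\theta)\|^2\le1-\kappa+\delta$ for all $\theta$.

**Proof:** Put $\zeta=\delta/512$. Let $J\ge1$ be the least integer with $\zeta^22^J/(J+1)^2\ge K$, so that $J\le C\log((K+3)/\delta)$. Define
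$$s_j=\zeta^{-3}2^j,\qquad\gamma=\frac{\zeta^5}{2(J+1)^2}.$$
Then $\gamma s_{J+1}\ge K$.

Given a prior $w$, let $W$ be an independent Brownian motion and set
$$U_j=s_j\Psi(\theta)+W(s_j)\quad(0\le j\le J),\qquad U_{J+1}=\Psi(\theta).$$
Then $U_0,U_1,\dots,U_{J+1},\theta,Y$ is a Markov chain. Write $I_j=I(U_j;Y)$ and $\Gamma(w)=\sum_{j=0}^JI_j/s_j$. We will show that
$$\Gamma(w)\le\gamma\quad\text{implies}\quad\|E_w\Psi\|^2\ge\kappa-\delta/2. \tag{3}$$

*The lemma follows from (3).* Fix a prior, and let $w_\tau$ be the posterior after $\tau$ blocks. By the chain rule and the Gaussian channel bound $I(U_j;\theta)\le s_j/2$,
$$\sum_{\tau=0}^{T-1}E\,\Gamma(w_\tau)=\sum_{j=0}^J\frac{I(U_j;Y_1,\dots,Y_T)}{s_j}\le\frac{J+1}2 .$$
Take $T=\lceil(J+1)/(\gamma\delta)\rceil$. Then $P\{\Gamma(w_\tau)>\gamma\}\le\delta/2$ for some $\tau<T$. By (3), the posterior mean at that time has Bayes risk
$$1-E\|E_{w_\tau}\Psi\|^2\le1-\kappa+\delta .$$
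Lemma 2 now gives the conclusion.

*Construction of two priors.* To prove (3), put
$$a_j=1+\gamma s_j/\zeta,\qquad B_j=\lceil4^je^{a_j}/\zeta^2\rceil\qquad(1\le j\le J+1).$$
Grow a random tree. The root carries a draw from the law of $U_0$. A node at depth $j-1$ carrying $u$ has $B_j$ children, which carry independent draws from the law of $U_j$ given $U_{j-1}=u$. Along any fixed path, the values are distributed as $(U_0,\dots,U_{J+1})$.

Let $q_j$ be the average, over nodes at depth $j$, of the conditional density of $Y$ given the value of $U_j$ at that node. Then $q_{J+1}=p_v$, where $v$ is the average over leaves of $w$ conditioned on $\Psi(\theta)$ being the leaf value. An independent tree gives a second prior $v'$.

*The two priors are hard to distinguish.* By Pinsker's inequality, $E\|q_0-p_w\|_1\le\sqrt{2\gamma s_0}\le\zeta$.

For $j\ge1$, let $\iota_j=\log\{p(Y\mid U_j)/p(Y\mid U_{j-1})\}$. Then $E\iota_j\le I_j$ and $Ee^{-\iota_j}\le1$. Since $x-1+e^{-x}\ge0$ for all $x$, Markov's inequality gives
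$$P\{\iota_j>a_j\}\le I_j/(a_j-1).$$

The density at a child has the density at its parent as conditional mean. Split it according to whether it is at most $e^{a_j}$ times the parent's density. The first part has pointwise variance at most $e^{a_j}$ times the square of the parent's density. The second part has expected mass $P\{\iota_j>a_j\}$. Averaging over the $B_j$ children and then over the parents gives
$$E\|q_j-q_{j-1}\|_1\le\sqrt{e^{a_j}/B_j}+2P\{\iota_j>a_j\}\le\zeta2^{-j}+\frac{2\zeta I_j}{\gamma s_j}.$$
Sum these bounds, using $\Gamma(w)\le\gamma$ and $I_{J+1}\le K\le\gamma s_{J+1}$. We obtain $E\|p_v-p_w\|_1\le6\zeta$. Therefore $v$ and $v'$ have affinity above $1/2$ except with probability $12\zeta$.

Let $Z\in[-1,1]$ be the largest inner product between a leaf value of the first tree and one of the second. By (i), $Z\ge\kappa$ whenever the affinity exceeds $1/2$. Hence
$$EZ\ge\kappa-24\zeta. \tag{4}$$

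*An upper bound on $Z$.* Put $m_j=E[\Psi\mid U_j]$ and $\xi_j=m_j-m_{j-1}$. With $s=s_{j-1}$,
$$\Psi-m_{j-1}=\big(E[W(s)\mid U_{j-1}]-W(s)\big)/s,$$
and $\xi_j$ is the conditional expectation of this vector given $(U_{j-1},U_j)$. The inequalities of Jensen and Cauchy-Schwarz give, for every fixed vector $x$,
$$Ee^{\langle x,\xi_j\rangle}\le\exp(2\|x\|^2/s_{j-1}). \tag{5}$$

Take one path in each tree, and use primes for the second. The inner product of the two leaf values is
$$\langle m_0,m_0'\rangle+\sum_{j=1}^{J+1}\big(\langle\xi_j,m_j'\rangle+\langle m_{j-1},\xi_j'\rangle\big).$$
Each term of index $j$ depends only on the two nodes at depth $j$. There are $N_j^2$ such pairs of nodes, where $N_j=B_1\cdots B_j$. The trees are independent and $\|m_j\|\le1$. So by (5), the maximum of each term has expectation at most $4\sqrt{\log N_j/s_{j-1}}$.

From the definitions, $\log N_j\le(2\gamma s_j+6j^2)/\zeta$. Also $E\langle m_0,m_0'\rangle=\|E_w\Psi\|^2$. It follows that
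$$EZ\le\|E_w\Psi\|^2+8\sum_{j=1}^{J+1}\Big(\frac{\sqrt2\,\zeta^2}{J+1}+\sqrt{12}\,\zeta\,j2^{-j/2}\Big)\le\|E_w\Psi\|^2+230\zeta .$$
Together with (4), this gives $\|E_w\Psi\|^2\ge\kappa-254\zeta$, which proves (3). ∎

**Lemma 6:** Let $\phi$ map $\Theta$ to a finite subset of a Hilbert space, with $I(\phi(\theta);Y)\le K$ under every prior. Suppose that priors whose supports have $\phi$-values more than $\epsilon$ apart have affinity at most $1/2$. Then $C_\delta\log^3(K+3)$ blocks suffice to estimate $\phi(\theta)$ within $(1+\delta)\epsilon/\sqrt2$, with probability at least $0.999$ for every $\theta$.

**Proof:** Let $0<u<1/100$. The Gaussian kernel is positive definite, so there are unit vectors $\Psi_x$, indexed by the range of $\phi$, with
$$\langle\Psi_x,\Psi_{x'}\rangle=\exp(-u\|x-x'\|^2/\epsilon^2).$$
Apply Lemma 5 with $\kappa=e^{-u}$ and with $u^2$ in place of $\delta$. This estimates $\Psi_{\phi(\theta)}$ with mean squared error at most $u+u^2$. Let $\bar\Psi$ be the average of $\lceil2000/u\rceil$ independent copies. By Chebyshev's inequality, with probability at least $0.999$ its error is at most $\rho=\sqrt{u+u^2}+u$.

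Let $S=\{x:\|\Psi_x-\bar\Psi\|\le\rho\}$, and report the center of the smallest ball containing $S$. For $x,x'\in S$, put $y=\|\Psi_x-\Psi_{x'}\|^2/2\le2\rho^2$. Then
$$u\|x-x'\|^2/\epsilon^2=-\log(1-y)\le y/(1-2\rho^2).$$
If $x,x'$ are independent with a common law on $S$, then $Ey$ is the variance of $\Psi_x$, which is at most $\rho^2$. Every law on $S$ therefore has variance
$$\tfrac12E\|x-x'\|^2\le\frac{\epsilon^2}2\cdot\frac{\rho^2}{u(1-2\rho^2)}.$$
By the minimax theorem, the squared radius of the smallest ball containing $S$ is the largest such variance. The last fraction tends to $1$ as $u\to0$, so it remains to choose $u$ in terms of $\delta$. ∎

**Proof of Theorem 2:** Assign each $\theta$ to a point $c(\theta)$ of a maximal $\delta\epsilon$-packing set, within distance $\delta\epsilon$. Put $\phi(\theta)=\psi(c(\theta))$. Five applications of Lemma 3(b) give a list of at most $960\,e^{M(\delta\epsilon,2\epsilon)}$ cells, one of which contains $\theta$ except with probability $0.001$.

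On the union of these cells, $I(\phi(\the\theta);Y)\le K+7$ for every prior. Parameters whose $\phi$-values are more than $(1+2\delta)\epsilon$ apart are themselves more than $\epsilon$ apart. Lemma 6, applied to this subclass, estimates $\psi(\theta)$ with error at most
$$(1+\delta)(1+2\delta)\epsilon/\sqrt2+\delta\epsilon\le(1/\sqrt2+5\delta)\epsilon .$$
The total failure probability is at most $0.002$. ∎

### 2.3 Minimax rates under $L_q$ loss

**Theorem 3:** Let $E$ be an $L_q$ space with $1\le q<\infty$. Let $\epsilon\ge\epsilon_n$ and $H=H(\epsilon)$. Then $r_{n'}\le C_q\epsilon$ whenever $n'\ge C_qn\log^4H$.

**Proof:** Run the procedure of Theorem 1 with $m=2$. With probability at least $0.997$, it gives a list of at most $48e^H$ centers containing $c(\theta)$, and a point within $\rho_0\le C\epsilon\log H$ of $\psi(c(\theta))$. We now halve this radius repeatedly.

The Mazur map $\Phi(f)=\operatorname{sign}(f)|f|^{q/2}$ is a bijection from the unit ball of $L_q$ to that of $L_2$. Both it and its inverse are uniformly continuous, with moduli depending only on $q$ (Benyamini and Lindenstrauss (2000), Chapter 9). Choose $b>0$ and then $a>0$, depending only on $q$, so that on the unit ball
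$$\|\Phi(f)-\Phi(g)\|_2\le2b\ \Rightarrow\ \|f-g\|_q\le1/6,$$
$$\|f-g\|_q\le a\ \Rightarrow\ \|\Phi(f)-\Phi(g)\|_2\le b.$$

Suppose $\psi(c(\theta))$ is known to be within $\rho\ge3\epsilon/a$ of a point $z$. Restrict $\Theta$ to the listed cells whose centers have this property, and put
$$\phi(\theta)=\Phi\big((\psi(c(\theta))-z)/\rho\big).$$
If two $\phi$-values are more than $b$ apart, the centers are more than $3\epsilon$ apart, so the parameters are more than $\epsilon$ apart. Lemma 6, with $K=H+4$ and $\delta=1/3$, therefore locates $\phi(\theta)$ within $b$ using $C\log^3H$ blocks.

Any remaining center whose image is within $b$ of this estimate is within $\rho/6$ of $c(\theta)$. Majority selection over $k$ repetitions gives a point within $\rho/2$, except with probability $3^{-k}$.

At most $s=\lceil C_q\log(2\log H)\rceil$ halvings bring the radius below $3\epsilon/a$. Choose $k$ minimal with $s3^{-k}\le0.001$. The halvings then use at most $Csk\log^3H\le C_q\log^4H$ blocks, and the final error is at most $(3/a+1)\epsilon$. ∎

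Proposition 1 follows from Lemmas 1 and 4 and Theorems 1 and 3.

## 3 Application in density estimation

Let $\mathcal F$ be any class of densities that is totally bounded in total variation or Hellinger distance, and use that distance as the loss. Let $n_{\rm est}(\epsilon)$ be the least sample size for estimation within $\epsilon$ with probability $0.99$. Let $n_{\rm test}(\epsilon)$ be the least $n$ with $\alpha_n(\epsilon)\le1/50$.

**Corollary 3:** For every such class,
$$n_{\rm test}(2\epsilon)\le n_{\rm est}(\epsilon),\qquad n_{\rm est}(C\epsilon)\le C\,n_{\rm test}(\epsilon)\log^4H(\epsilon).$$
If $\mathcal F$ has finite K-L radius, $H(\epsilon)$ may be replaced by $2R_1n_{\rm test}(\epsilon)+10$.

**Proof:** Apply the argument of Lemma 1, together with Theorem 3 and Lemma 4. ∎

For an arbitrary class of distributions on $k$ symbols, a volume comparison gives $H\le3+k\log5$. The gap in sample size is then at most $C\log^4k$.

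Diakonikolas (2016) asked for a quantity that characterizes the sample complexity of learning a class of distributions. Lechner and Ben-David (2024) showed that natural notions of dimension cannot do so in general. Corollary 3 shows that $n_{\rm test}$ does so for totally bounded classes, up to the stated factors. Unlike an entropy, it involves mixtures of product distributions, and it may be hard to evaluate for a given class.

## 4 Application in estimation of functionals

Particular functionals of a density are often much easier to estimate than the density itself. The next result shows that this cannot hold for all Lipschitz functionals. Let $r_n^{\rm Lip}$ be the supremum, over $1$-Lipschitz functions $g:E\to\mathbb R$, of the minimax error for the real target $g(\psi(\theta))$. Each $g$ is allowed its own estimator.

**Corollary 4:** We have $\epsilon_n/2\le r_n^{\rm Lip}\le r_n$. Consequently Theorems 1, 2 and 3 apply to every $\epsilon\ge2r_n^{\rm Lip}$.

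**Proof:** The right inequality follows by substituting an estimate of $\psi(\theta)$ into $g$. For the left, let $\epsilon<\epsilon_n$ and take the two priors in the proof of Lemma 1. Let $g$ be the distance to the image under $\psi$ of the support of $w_0$. The two supports have $g$-values more than $\epsilon$ apart, so Lemma 1 applies to this target. ∎

Thus, in every model, some single real functional is nearly as hard to estimate as the whole target.

## 5 The logarithmic factor

The proof of Theorem 1 does not require identically distributed blocks. Suppose that, given the past, each block comes from a family $\{p_\theta\}$ that may depend on the past. Suppose also that every such family has affinity at most $1/50$ at separation $\epsilon$. All the probability bounds in the proof then hold conditionally, and so does its conclusion. For such sequential schemes the theorem is nearly optimal.

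**Theorem 4:** For all integers $t,k\ge1$, there are a finite metric space $\Theta$ with $\log\log|\Theta|\le Ct\log(2k)$ and a sequential scheme of $t$ observations with the following properties.

1. Each observation, given the past, has affinity at most $1/50$ at separation $1$.
2. No estimator is within $k/2$ of $\theta$ with probability at least $1/2$ for every $\theta$.

Taking $t=k$ shows that, for sequential schemes, the factors in sample size and accuracy cannot both be $o(\log H/\log\log H)$.

We need the following lemma, proved in the appendix. Its test comes from the one-probe dictionaries of Buhrman, Miltersen, Radhakrishnan and Venkatesh (2002).

**Lemma 7:** Let $N'\ge2^{406}$ divide $N$, and suppose $s^*=N/N'^3\ge3$. A set of size $N$ has $400$ partitions into classes of size $N'$ with the following property. Observe a uniformly chosen partition together with the class containing $\theta$. Then every subset of size at most $s^*/3$ can be tested against its complement with maximal error probabilities summing to at most $6/400$.

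**Proof of Theorem 4:** Put $g=6k$, $b=2^{406}(400g)^{2t}$ and $N_i=b^{g^{t-i}}$ for $0\le i\le t$.

*The observations.* Let $\Theta$ have size $N_0$, and call it the cluster of level $0$. Give each cluster of level $i<t$ the partitions of Lemma 7, with $N=N_i$ and $N'=N_{i+1}$. Their classes are the clusters of level $i+1$. Counted with multiplicity, each point lies in $400^i$ clusters of level $i$.

Each observation applies the experiment of Lemma 7 to the current cluster, and the observed class becomes the current cluster. A parameter outside the current cluster would be revealed exactly.

*The metric.* Independently in each cluster of level $i<t$, join each pair of points with probability $N_{i+1}^4/N_i$. Let $d$ be the distance in the union of these graphs, truncated at $k+1$.

Put $a_i=\lceil N_i/(3N_{i+1}^3)\rceil$. The chance that a given cluster of level $i$ contains two disjoint sets of size $a_i$ with no edge between them is at most
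$$N_i^{2a_i}\exp(-a_iN_{i+1}/3)\le e^{-b}.$$
There are at most $t\,400^tN_0\le e^{b/2}$ such clusters. So, except with probability $e^{-b/2}$, this happens in none of them. Then, of any two sets more than $1$ apart, one meets the current cluster in fewer than $a_i$ points. Lemma 7 gives property 1.

*Distances are large.* Fix distinct $\theta,\theta'$. The probabilities of edges of level at least $i$ at a given point sum to at most $t\,400^tN_{i+1}^4\le N_{i+1}^5$. A specified pair is joined at level $i$ with probability at most $N_{i+1}^5/N_i$.

Classify the simple paths from $\theta$ to $\theta'$ by their length $l\le k$ and the smallest level $i$ of an edge. Single out one edge of that level, and count the rest of the path from its two ends. The expected number of paths is at most
$$\sum_{i<t}\sum_{l\le k}l\,N_{i+1}^{5l}/N_i\le tk^2/b .$$

Under the uniform prior, the final posterior is uniform on a cluster of size $b$. On average over the graph, two independent posterior draws are within $k$ of each other with probability at most $(1+tk^2)/b<1/100$. Hence some graph has property 1 and makes this probability at most $1/10$. An estimator violating property 2 would make it at least $1/4$, by the triangle inequality and Jensen's inequality. ∎

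Whether universal constants can replace the logarithmic factors for i.i.d. observations remains open.

## 6 Appendix: Proofs of auxiliary lemmas

**Proof of Lemma 2:** In either case the rules form a convex, weak* compact set of bounded vector-valued functions. The risk at each $\theta$ is convex and weak* lower semicontinuous. For a finite subset of $\Theta$, the separating hyperplane theorem and compactness give a rule with risk at most $b$ on that subset. The closed sets of rules with risk at most $b$ at $\theta$, for $\theta\in\Theta$, thus have the finite intersection property. Their intersection is nonempty. ∎

**Proof of Lemma 7:** Choose the partitions independently and uniformly, and regard classes from different partitions as distinct. Fix a set of size $s\le s^*$, and expose the classes of its points one at a time. Each of the $400s$ exposures repeats an earlier class with conditional probability at most $2sN'/N$. The chance that some set of size $s$ meets fewer than $398s$ classes is therefore at most
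$$(eN/s)^s\,2^{400s}(2sN'/N)^{2s}\le(e/16)^s .$$
These bounds sum to less than one. Fix partitions for which every set of size $s\le s^*$ meets at least $398s$ classes.

Given $A$ with $|A|\le s^*/3$, enlarge it by repeatedly adding any point that has more than four of its classes already met. After $j$ additions, as long as $|A|+j\le s^*$,
$$398(|A|+j)\le400|A|+396j .$$
This forces $j\le|A|$. Since $2|A|+1\le s^*$, the process stops at a set $S$ with $|S|\le2|A|$.

By Hall's theorem, each point of $S$ can be assigned $398$ of its classes, with no class assigned twice. Accept $A$ when the observed class is assigned to a point of $A$. The error probability is at most $2/400$ on $S$ and at most $4/400$ outside $S$. ∎
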